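# Robust Baseline Estimation with Many Regressors: An Exact Barrier at $p\asymp n/\log n$

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-sided Huber estimator of Inan, Erdogdu and Schnitzer estimates a signal in normal noise when a fraction $\epsilon$ of the noise values is replaced by arbitrary values above a threshold $\kappa$. Its asymptotic variance $1/I_0$ is minimax among convex M-estimators. We determine how far this guarantee can be extended, by any estimator, to the intercept of a regression with $n$ samples and $p$ standard normal regressors, with $\epsilon$ and the noise scale known. If $p\log n/n\to\gamma<\infty$, the minimax variance is the inverse Fisher information of the noise censored at $\kappa-\frac2\pi\sqrt{\gamma/I_0}$. If $n/\log n\ll p\ll n$, the minimax error is $n^{-1/2+(1+o(1))p/(\pi^2I_0n)}$. Thus the variance $1/I_0$ is attainable if and only if $p=o(n/\log n)$, and the root-$n$ rate if and only if $p=O(n/\log n)$. One-sided Huber itself has worst-case error of order $\sqrt{p/n}$ whenever $1\ll p\ll n$.

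## 1 Introduction

Contamination in calcium imaging is one-sided: neuropil and undetected cells add light to a pixel. Inan, Erdogdu and Schnitzer [1] turned this observation into a noise model in which outliers lie at least a fixed distance above the signal. Because of this gap, a suitable M-estimator is asymptotically unbiased under a constant contamination rate, which is impossible in Huber's original model [2]. They proved a minimax result for location and appealed to classical theory for regression. Their regressions have many coefficients, so it is natural to ask how many the guarantee can tolerate.

M-estimation in growing dimension has been studied at length [3, 4], and the minimax variance of Huber's estimators of the slopes is known when $p$ is proportional to $n$ [5]. Optimal rates for the coefficient vector under contaminated responses are also available [6]. For a scalar target, bias is the main obstacle. The jackknife removes it for smooth estimating equations up to roughly $p^{3/2}\ll n$ [7]. Higher-order corrections reach $p\le n^{\alpha}$, $\alpha<1$, for sufficiently smooth functionals in Gaussian models [8]. These results do not locate the dimension at which every estimator fails in the model of [1].

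In this work, we locate that dimension for a Gaussian design and compute the risk on both sides of it. We study the intercept, or baseline. With centered regressors independent of the noise, it is the coefficient that asymmetric contamination biases, and so the one for which the gap is needed.

The main idea is that unknown slopes blur the noise by a normal variable of variance $p/(nI_0)$. Small, rapid oscillations of the contamination density above $\kappa$ can, after this blur, imitate perturbations below $\kappa$. The distance over which they can do so is the delay of a certain causal filter, and equals $\frac2\pi\sqrt{p\log n/(nI_0)}$. We show that no use of the regressors can undo the blur. The same filter, run in the opposite direction, gives a matching estimator.

## 2 Baseline Estimation under Gross Non-negative Contamination

### 2.1 Noise Model & Regression Setting

Let $\Phi$ and $g$ be the standard normal distribution function and density. Fix $\epsilon\in(0,1)$ and define $\kappa>0$ by $\Phi(\kappa)+g(\kappa)/\kappa=1/(1-\epsilon)$. We use the noise class of [1, Proposition 2.1],
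$$\mathcal F=\{(1-\epsilon)\Phi+\epsilon H:\ H\text{ is a distribution on }[\kappa,\infty)\}.$$
We observe $n$ independent pairs $(z_i,y_i)$ with
$$y_i=b+z_i^\top\theta+\sigma_i,\qquad z_i\sim\mathcal N(0,\mathbf I_p),\qquad \sigma_i\sim F\in\mathcal F, \tag{1}$$
where $\sigma_i$ is independent of $z_i$. The baseline $b\in\mathbb R$, the slopes $\theta\in\mathbb R^p$ and $F$ are unknown. Estimators may be randomized. The minimax risk is then non-decreasing in $p$, since one can append artificial regressors.

One-sided Huber minimizes the sum of $\rho_0$ over the residuals, where $\rho_0(0)=0$ and $\rho_0'=\psi_0=\min(\cdot,\kappa)$. If there are several minimizers, we take the center of the smallest ball containing them. From [1], every $F\in\mathcal F$ satisfies
$$\mathbb E_F\psi_0=0,\qquad \mathbb E_F\psi_0^2=I_0:=(1-\epsilon)\Phi(\kappa),$$
and the least favorable density is $f_0=(1-\epsilon)(2\pi)^{-1/2}e^{-\rho_0}$.

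### 2.2 The Effective Gap and the Asymptotic Minimax Risk

**Definition 1** (*Censored information*). *For $a\le\kappa$, let*
$$\varphi_a(y)=\begin{cases}y,&y<a,\\ c_a,&y\ge a,\end{cases}\qquad c_a=\frac{(1-\epsilon)g(a)}{1-(1-\epsilon)\Phi(a)},$$
$$I(a)=\mathbb E_F\varphi_a^2=(1-\epsilon)\big[\Phi(a)-ag(a)+c_ag(a)\big].$$

The function $\varphi_a$ has mean zero under every $F\in\mathcal F$. It is the location score when all values above $a$ are merged into one. We have $I(\kappa)=I_0$, $I(-\infty)=0$ and $I'(a)=(1-\epsilon)g(a)(a-c_a)^2>0$ for $a<\kappa$.

Put $\gamma_n=p\log n/n$. Since outliers can be arbitrarily large, we measure variance through the truncated risk
$$R_n(L)=\inf_{\hat b}\ \sup_{b,\theta,F}\ \mathbb E\min\{n(\hat b-b)^2,L\}.$$
The following is our main result.

**Proposition 2.1.** *Consider model (1).*

*(a) If $\gamma_n\to\gamma\in[0,\infty)$, then*
$$\lim_{L\to\infty}\liminf_nR_n(L)=\lim_{L\to\infty}\limsup_nR_n(L)=\frac1{I\big(\kappa-\frac2\pi\sqrt{\gamma/I_0}\big)}.$$

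*(b) If $\gamma_n\to\infty$ and $p=o(n)$, then for fixed $c$ the quantity*
$$\inf_{\hat b}\ \sup_{b,\theta,F}\ \mathbb P\Big(|\hat b-b|>n^{-\frac12+\frac{c\,p}{\pi^2I_0n}}\Big)$$
*tends to $0$ if $c>1$, and has lower limit at least $1/2$ if $c<1$.*

The lower bounds are proved in Appendix D and the upper bounds in Appendix E. By monotonicity in $p$ and passage to subsequences, the variance $1/I_0$ is attainable exactly when $\gamma_n\to0$. The uniform root-$n$ rate is attainable exactly when $\gamma_n$ is bounded. For $\epsilon=0.1$, the variance in (a) is about $1.36$, $1.42$ and $3.76$ at $\gamma=0$, $1$ and $10$.

We next compare this limit with the performance of one-sided Huber.

**Proposition 2.2.** *In model (1), let $p\to\infty$ and $p=o(n)$, and let $(\tilde b,\tilde\theta)$ be the one-sided Huber estimate.*

*(a) Uniformly over $b,\theta,F$, we have $|\tilde b-b|^2+\|\tilde\theta-\theta\|^2\le(1+o_P(1))\,p/(nI_0)$.*

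*(b) There is $c=c(\epsilon)>0$ such that $\mathbb P(|\tilde b-b|\ge c\sqrt{p/n})\to1$ whenever $H$ is supported on $[\kappa,\kappa+1/n]$.*

The proof is in Appendix A. One-sided Huber therefore loses the uniform root-$n$ rate however slowly $p$ grows. This does not contradict [1], where $p$ and $H$ are fixed.

The closest precedent for our approach is the work of El Karoui and Purdom [9]. They observed that held-out residuals follow a Gaussian convolution of the noise, and deconvolved them for use in the bootstrap. Location estimation with outliers that are themselves Gaussian convolutions is treated in [10] for one-sided shifts and in [11] for arbitrary shifts. At a constant contamination rate, the minimax errors there are logarithmic. In (1) the contamination is not blurred, and the lower bound must show that an estimator with access to all the regressors is still subject to the blur.

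## 3 Moving the Gap with a Causal Filter

In Sections 3–5 we assume $\liminf\gamma_n>0$ and $p=o(n)$. For constants $s,s'>0$, which will be taken close to $1/I_0$, set
$$\tau=\frac{sp}{n},\qquad \ell=\sqrt{s'\gamma_n},\qquad D=\frac{2\ell}{\pi},\qquad \delta=e^{-\ell^2/(2\tau)}=n^{-s'/(2s)},$$
$$M(\omega)=\max\{e^{-\tau\omega^2/2},\delta\}.$$
Thus $M$ is the frequency response of a normal blur, floored near the sampling error $n^{-1/2}$. Our Fourier convention is $\widehat w(\omega)=\int e^{i\omega y}w(y)\,dy$. We write $\|w\|_{(2)}=\max_{j\le2}\|w^{(j)}\|_\infty$, with weak derivatives.

Constants $C,c>0$ do not depend on $n$ and may change between lines. A sequence is *negligible* if it is $o(e^{-C\ell^2})$ for every $C$. Since $\ell\ge c$, $\ell^2=o(\log n)$ and $\tau\to0$, both $n^{-c}$ and $\tau^{c\ell^2}$ are negligible.

Let $m=\lceil\ell^2\rceil$. A sequence of real functions $w=w_n$ is *tame* if
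$$\|w^{(j)}\|_2\le e^{C\ell^2}\ell^j\qquad(0\le j\le m+3).$$
For example, translates of a fixed $C_c^\infty$ function are tame.

**Proposition 3.1.** *Let $w$ be tame.*

*(a) If $w$ is supported on $[a,\infty)$, there is a real $w^\flat$ supported on $[a+D,\infty)$ such that $\|(1+|\omega|)^3M(\widehat{w^\flat}-\widehat w)\|_2$ is negligible.*

*(b) If $w$ is supported on $(-\infty,a]$, there is a real $w^\sharp$ such that $\|(1+|\omega|)^3(\widehat{w^\sharp}-\widehat w)\|_2$ is negligible and $M\widehat{w^\sharp}$ is the transform of a continuous function $q$ vanishing on $[a+D,\infty)$.*

The proof is in Appendix B. It uses the minimum-phase filter, or outer function, with gain $M$. Bode's gain–phase relation [12] gives its delay at frequency zero as
$$\frac1\pi\int\frac{-\log M(\omega)}{\omega^2}\,d\omega=\frac{2\ell}\pi,$$
which is the source of the constant in Proposition 2.1.

## 4 Hiding Contamination behind the Slopes

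For the lower bound, we place a prior on $\theta$ and integrate it out. The observations then become dependent. The following general inequality bounds their joint information using a single observation.

**Proposition 4.1.** *Let $O_1,O_2,\dots$ be i.i.d. given a random $\theta$. Let $u_i=u(O_i,\theta)$ be bounded, with $\mathbb E[u_i\mid\theta]=0$. Define*
$$S_k=\mathbb E\Big[\sum_{i\le k}u_i\,\Big|\,O_1,\dots,O_k\Big],\qquad J_k=\mathbb E\big(\mathbb E[u_k\mid O_1,\dots,O_k]\big)^2.$$
*Then for all $N>n$,*
$$\mathbb ES_n^2\le\frac{(n+1)(N+1)}{N-n}\,J_N.$$

Its proof telescopes over additional observations, in the spirit of the pinning argument of [13]. Taking $N$ slightly larger than $n$ costs a constant factor and hardly changes the blur. This is what preserves the sharp threshold.

Let $\mathbb P_{b,f}$ be the law of the data in (1) with noise density $f$ and $\theta\sim\mathcal N(0,\mathbf I_p/(\lambda n))$. Here $f$ need not belong to $\mathcal F$.

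**Proposition 4.2.** *Fix $\lambda>0$, $\eta\in(0,1]$ and $s'<s<1/(\lambda+(1+\lambda)I_0)$. Let $w$ be tame and supported on $[\kappa-D+\eta,C\ell]$. There is $w^\circ$ supported on $[\kappa+\eta,\infty)$, with $\int w^\circ=\int w$, such that whenever $|\Delta|\le n^{-1/2}e^{C\ell^2}$:*

*(i) $\|\Delta w/f_0\|_{(2)}$ and $\|\Delta w^\circ/f_0\|_{(2)}$ are negligible;*

*(ii) for any densities $f=f_n$ with $\|f/f_0-1\|_{(2)}\to0$,*
$$\sup_b\ \mathrm{TV}\big(\mathbb P_{b,f},\ \mathbb P_{b,\,f+\Delta(w^\circ-w)}\big)\to0.$$

Both propositions are proved in Appendix C. The second says that a perturbation reaching almost a distance $D$ into the gap can be replaced, undetectably, by one that respects the gap.

## 5 An Optimal Baseline Estimator

For the upper bound, take $1/I_0<s<s'$ and a fixed integer $K\ge2$ with $K/((K-1)I_0)<s$. Let $w$ be a translate of a fixed $C_c^\infty$ function, supported on $(-\infty,\kappa-D]$. Appendix E specifies the choice. Obtain $w^\sharp$ and $q$ from Proposition 3.1(b), and set $\mu=(1-\epsilon)\int qg$. Since $q$ vanishes on $[\kappa,\infty)$, we have $\mathbb E_Fq=\mu$ for every $F\in\mathcal F$.

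---
**Algorithm 1** Baseline estimation with a filtered score

1. Compute the one-sided Huber intercept $\tilde b$. Split the data into $K$ nearly equal folds.
2. For each fold $k$:
   - Fit one-sided Huber on each half of the remaining data, obtaining slopes $\theta'$ and $\theta''$.
   - Set $\hat\theta_k=(\theta'+\theta'')/2$ and $\hat v_k=\|\theta'-\theta''\|^2/4$.
   - For $i$ in the fold, set $\tilde y_i=y_i-z_i^\top\hat\theta_k+\sqrt{(\tau-\hat v_k)_+}\,\xi_i$, with fresh $\xi_i\sim\mathcal N(0,1)$.
3. Let $\Lambda(u)=n^{-1}\sum_iw^\sharp(\tilde y_i-u)-\mu$.
4. Return the smallest minimizer $\hat b$ of $|\Lambda(u)|$ over $|u-\tilde b|\le(p/n)^{1/4}$.

---

The algorithm combines cross-fitting [14] with the corrected-score idea from measurement error models [15]. The difference between the two fits measures the blur to accuracy $o_P(n^{-1/2})$. The added noise then raises it to the level $\tau$ for which the score was designed.

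## 6 Conclusion

For Gaussian regressors, we determined how far the guarantee of one-sided Huber extends to baseline estimation. Each estimator behaves at best as if the gap were shorter by $\frac2\pi\sqrt{p\log n/(nI_0)}$. This gives the exact minimax variance when $p\log n/n$ converges, and the leading correction to the exponent for larger $p=o(n)$.

The results are asymptotic and assume known $\epsilon$ and noise scale. We have not determined the exact exponent at a fixed positive ratio $p/n$, or treated the sparse non-negative designs formed by cell images.

# Supplementary Material

Throughout, $Z$ is an independent standard normal variable, and $\zeta$ is a fixed smooth probability density with compact support in $(\kappa+1,\kappa+2)$. Asymptotic inequalities are asserted for large $n$.

## A Proof of Proposition 2.2

Write $x_i=(1,z_i)$, $r=\sqrt{p/n}$ and $v=(\tilde b-b,\tilde\theta-\theta)$. Let $X$ have rows $x_i$. Almost surely $X$ has full column rank, so the minimizers form a non-empty compact convex set.

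**(a)** Let $\xi=n^{-1}\sum_i\psi_0(\sigma_i)x_i$, whose law does not depend on $H$. Expanding the square shows that $\|\xi\|^2$ has mean $I_0(p+1)/n$ and variance $O(p^2/n^3+p/n^2)$. Hence $\|\xi\|=(1+o_P(1))\sqrt{I_0}\,r$.

Fix $A,\eta>0$ and put $t=(1+\eta)r/\sqrt{I_0}$. For a unit vector $e$, monotonicity of $\psi_0$ gives
$$\frac{d}{dt}\,\frac1n\sum_i\rho_0(\sigma_i-t\,x_i^\top e)\ \ge\ -\|\xi\|+\frac tn\sum_i\mathbf 1\{\sigma_i\le\kappa-At\}\min\{(x_i^\top e)^2,A^2\}.$$
Since $\mathbb E(x_i^\top e)^2=1$ and $\mathbb E(x_i^\top e)^4\le3$, the last average has mean at least $(I_0-o(1))(1-3/A^2)$. By symmetrization and contraction [16], its maximal deviation over $e$ has expectation $O(Ar)$, uniformly in $H$.

For $A$ large in terms of $\eta$, the derivative is therefore positive for every $e$, with probability tending to one. Convexity gives $\|v\|\le t$.

**(b)** The first-order condition gives $\|\xi\|\le\|X\|_{\rm op}^2\|v\|/n$. Thus $cr\le\|v\|\le Cr$ with probability tending to one.

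For deterministic $u=(u_0,u_1)$ with $\|u\|\le Cr$,
$$\mathbb E[\psi_0(\sigma-x^\top u)-\psi_0(\sigma)]=-I_0u_0-\epsilon\,\mathbb E(u_0+\|u_1\|Z)_++O(r^2).$$
By contraction, the empirical version differs from this by $O_P(r^2)$, uniformly over such $u$. Also $n^{-1}\sum_i\psi_0(\sigma_i)=o_P(r)$. With $v=(v_0,v_1)$, the intercept equation $\sum_i\psi_0(\sigma_i-x_i^\top v)=0$ therefore implies
$$\epsilon\|v_1\|/\sqrt{2\pi}\le(I_0+\epsilon)|v_0|+o_P(r).$$
Together with $\|v\|\ge cr$, this proves the claim. ∎

## B Proof of Proposition 3.1

**The filter.** For $\operatorname{Im}z>0$, define
$$Q(z)=\frac{z}{2\pi i}\int_{\mathbb R}\frac{\min(x^2,1)}{x(x-z)}\,dx.$$
Its real part is the Poisson integral of $\frac12\min(x^2,1)$, and so lies in $[0,\frac12]$. Also $Q(-\bar z)=\overline{Q(z)}$.

The real part of $Q(z)-z^2/2$ vanishes on $(-1,1)$. By reflection, $Q$ extends holomorphically to the unit disc. Dominated convergence along the imaginary axis, with $\int\min(x^2,1)x^{-2}dx=4$, gives $Q(0)=0$ and $Q'(0)=-2i/\pi$.

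Set
$$G(\omega)=\exp\Big(-\frac{\ell^2}\tau Q\big(\tfrac{\tau\omega}\ell\big)\Big),\qquad B(\omega)=e^{-iD\omega}G(\omega).$$
Both $G$ and $1/G$ are bounded and holomorphic in the upper half-plane. By the Paley–Wiener theorem, as Fourier multipliers on $L^2$ they preserve support in any half-line $[a,\infty)$. Likewise, $G(-\omega)$ preserves support in $(-\infty,a]$.

On the real line $|B|=M$, so $U=B/M$ has modulus one. The factor $e^{-iD\omega}$ cancels the linear term of $\log G$. Hence $B$ and $U$ continue holomorphically from a neighborhood of zero to $|\omega|\le\ell/(2\tau)$, with logarithms bounded by $C\tau|\omega|^2$. In particular, both are bounded by $e^{C\ell^2}$ on the disc of radius $\Omega=\ell/\sqrt\tau$.

**Polynomial correction.** Let $T_B$ and $T_U$ be their Taylor polynomials of degree $m-1$. By Cauchy's estimate, the $j$th coefficients are at most $e^{C\ell^2}\Omega^{-j}$. For real $\omega$ this gives
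$$|B-T_B|+|U-T_U|\le e^{C\ell^2}(2|\omega|/\Omega)^m.$$
For $|\omega|\le\Omega/2$, sum the tail of the series. For $|\omega|>\Omega/2$, bound the polynomials term by term and use $|B|,|U|\le1$. Tameness now yields
$$\big\|(1+|\omega|)^3(|B-T_B|+|U-T_U|)\,\widehat w\big\|_2\le e^{C\ell^2}\tau^{m/2}, \tag{2}$$
which is negligible. Multiplying $\widehat w$ by either polynomial applies a differential operator to $w$, and does not enlarge its support.

**(a)** Put $\widehat{w^\flat}=T_B\widehat w/B=e^{iD\omega}G^{-1}T_B\widehat w$. Then $w^\flat$ is supported on $[a+D,\infty)$, and $M|\widehat{w^\flat}-\widehat w|=|T_B-B||\widehat w|$.

**(b)** Put $\widehat{w^\sharp}=T_U\widehat w/U$. Then $|\widehat{w^\sharp}-\widehat w|=|T_U-U||\widehat w|$. Since $M/U=\overline B=e^{iD\omega}G(-\omega)$, the function $q$ is supported on $(-\infty,a+D]$. It is continuous because its transform is integrable.

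In both cases (2) gives the stated estimate. All the multipliers are conjugate-symmetric, so the functions are real. ∎

## C Proofs of Propositions 4.1 and 4.2

### C.1 Proof of Proposition 4.1

Write $A_k=\mathbb ES_k^2$. Since $\mathbb E[u_k\mid\theta,O_1,\dots,O_{k-1}]=0$, the sequence $S_k$ is a martingale and $\mathbb E[S_{k-1}u_k]=0$. By exchangeability and Cauchy–Schwarz,
$$A_k=k\,\mathbb E[S_ku_k]=k\,\mathbb E\big[(S_k-S_{k-1})\,\mathbb E[u_k\mid O_1,\dots,O_k]\big]\le k\sqrt{(A_k-A_{k-1})J_k}.$$
In the definition of $J_k$ we may replace $u_k$ by $u_1$. Jensen's inequality then gives $J_k\le J_N$ for $k\le N$.

We may assume $A_n>0$. For $n<k\le N$,
$$\frac1{A_{k-1}}-\frac1{A_k}\ge\frac{A_k-A_{k-1}}{A_k^2}\ge\frac1{k(k+1)J_N}.$$
Summing gives $1/A_n\ge\big(\frac1{n+1}-\frac1{N+1}\big)/J_N$. ∎

### C.2 Proof of Proposition 4.2

**Step 1: construction.** Suppose $\phi$ is a fixed entire function, real on $\mathbb R$, with $|\phi(z)|\le Ce^{C|z|^2}$. Cauchy's estimate on discs of radius $\ell$ gives $|\phi^{(j)}(y)|\le e^{C\ell^2}\ell^j$ for $|y|\le C\ell$ and $j\le m+3$. By the Leibniz rule,
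$$\phi w\text{ is tame whenever }w\text{ is tame and supported on }[-C\ell,C\ell]. \tag{3}$$

Apply Proposition 3.1(a) to $w_1=e^{\kappa y/2+y^2}w$, and let $d=w_1^\flat-w_1$. Define
$$\nu=\int e^{-\kappa y/2-y^2}d(y)\,dy,\qquad w^\circ=e^{-\kappa y/2-y^2}w_1^\flat-\nu\zeta.$$
This function has the required support and integral.

The function $\log M$ is $\ell$-Lipschitz and vanishes at zero. For any fixed Gaussian function $\chi$, Young's inequality and Parseval's identity therefore give
$$\|M\,\widehat{\chi d}\|_2\le C\|e^{\ell|\omega|}\widehat\chi\|_1\|M\widehat d\|_2,\qquad \Big|\int\chi d\Big|\le C\|e^{\ell|\omega|}\widehat\chi\|_2\|M\widehat d\|_2.$$
The norms involving $\chi$ are at most $e^{C\ell^2}$, so both right sides are negligible. In particular, $\nu$ is negligible. Set
$$h=\Delta(w^\circ-w),\qquad k=e^{\kappa y/2}h=\Delta\big(e^{-y^2}d-\nu e^{\kappa y/2}\zeta\big).$$
We conclude that
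$$n\|M\widehat k\|_2^2\ \text{ is negligible.} \tag{4}$$

Since $M\ge\delta$, Fourier inversion gives $\|w_1^\flat\|_{(2)}\le e^{C\ell^2}/\delta$. Consequently $\|w^\circ/f_0\|_{(2)}\le e^{C\ell^2}/\delta$. The support of $w$ gives $\|w/f_0\|_{(2)}\le e^{C\ell^2}$. As $s'<s$, the ratio $n^{-1/2}/\delta$ is a negative power of $n$. This proves (i).

**Step 2: reduction to one observation.** By translation, take $b=0$. Consider the densities $f^t=f+th$ for $0\le t\le1$. By (i), $\|f^t/f_0-1\|_{(2)}\to0$. All bounds below are uniform in $t$.

Under noise density $f^t$, apply Proposition 4.1 with
$$O_i=(z_i,y_i),\qquad u_i=(h/f^t)(\sigma_i),\qquad N=\lceil(1+\lambda)n\rceil.$$
Here $|u_i|\le1$ and $\mathbb E[u_i\mid\theta]=\int h=0$. The derivative in $t$ of the log marginal density of $n$ observations is $S_n$. Hence
$$\mathrm{TV}(\mathbb P_{0,f},\mathbb P_{0,f+h})^2\le\Big(\frac12\int_0^1\mathbb E_t|S_n|\,dt\Big)^2\le Cn\sup_tJ_N. \tag{5}$$

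**Step 3: spread of the posterior.** Let $\langle\cdot\rangle$ denote the posterior average given $O_1,\dots,O_{N-1}$, and let $\theta,\theta'$ be independent posterior draws. We claim that
$$\mathbb P(\|\theta-\theta'\|^2<2\tau)\le n^{-4}. \tag{6}$$

Put $\rho=-\log f^t$. Then $\rho'$ is Lipschitz, and $\rho''=\mathbf 1\{y<\kappa\}+o(1)$ in $L^\infty$. The posterior is proportional to $e^{-W}$, where
$$W(\theta)=\frac{\lambda n}2\|\theta\|^2+\sum_{i<N}\rho(y_i-z_i^\top\theta).$$
Outside an event of probability $e^{-cn}$, we have $\sum_{i<N}z_iz_i^\top\preceq9N\mathbf I$, and then $\nabla^2W\succeq\frac{\lambda n}2\mathbf I$.

Integration by parts gives $p=\langle(\theta-\langle\theta\rangle)^\top\nabla W\rangle$ and $\langle\|\nabla W\|^2\rangle=\langle\operatorname{tr}\nabla^2W\rangle$. By Cauchy–Schwarz,
$$\langle\|\theta-\theta'\|^2\rangle\ge\frac{2p^2}{\langle\operatorname{tr}\nabla^2W\rangle}.$$

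By Bayes' rule, $\langle\operatorname{tr}\nabla^2W\rangle/p$ is the conditional expectation, given the data, of
$$Y=\lambda n+\sum_{i<N}\frac{\|z_i\|^2}{p}\rho''(\sigma_i).$$
The summands are i.i.d., with mean $I_0+o(1)$ and bounded tenth moments. Thus $\mathbb E|Y-\mathbb EY|^{10}\le Cn^5$. Jensen's inequality gives the same bound for the conditional expectation.

By Markov's inequality and the condition on $s$, there is therefore $c>0$ such that $\langle\|\theta-\theta'\|^2\rangle\ge2(1+c)\tau$ outside an event of probability $O(n^{-5})$.

We now use concentration for strongly log-concave laws [17]. If the potential has Hessian at least $\alpha\mathbf I$, a 1-Lipschitz function has variance at most $1/\alpha$, and deviates from its mean by $x$ with probability at most $2e^{-\alpha x^2/2}$. Apply this to $\|\theta-\theta'\|/\sqrt2$ under the product posterior, with $\alpha=\lambda n/2$. Since $n\tau=sp$, the posterior probability of $\|\theta-\theta'\|^2<2\tau$ is at most $2e^{-cp}$. As $p\ge cn/\log n$, this proves (6).

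**Step 4: information in one observation.** Condition on $O_1,\dots,O_{N-1}$ and $z=z_N$. Then $y_N$ has density $\langle f^t(y-z^\top\theta)\rangle$, and
$$\mathbb E[u_N\mid O_1,\dots,O_N]=\frac{\langle h(y_N-z^\top\theta)\rangle}{\langle f^t(y_N-z^\top\theta)\rangle}.$$

Under the prior, $\|\theta\|^2\le2p/(\lambda n)$ except with probability $e^{-cp}$. We can thus choose $A=C\ell$ so that $\mathbb P(|z^\top\theta|>A)\le n^{-2}$. We discard two events from $J_N$:

- The event $\langle\mathbf 1\{|z^\top\theta|>A\}\rangle>1/2$ contributes at most $2n^{-2}$, by Markov's inequality.
- The event $y_N<\kappa-D-A$ contributes at most $\mathbb E[u_N^2\mathbf 1\{y_N<\kappa-D-A\}]\le n^{-2}$, because $u_N\ne0$ requires $\sigma_N\ge\kappa-D$.

Off these events, $\langle f^t(y-z^\top\theta)\rangle\ge e^{-C\ell^2-\kappa y}$. Here we used $f^t\ge f_0/2$ and $\rho_0(x)\le\kappa x_++x_-^2/2$. By Plancherel's identity,
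$$\begin{aligned}J_N&\le3n^{-2}+e^{C\ell^2}\,\mathbb E\int e^{\kappa y}\langle h(y-z^\top\theta)\rangle^2dy\\&\le3n^{-2}+e^{C\ell^2}\int|\widehat k(\omega)|^2\,\mathbb E\big|\langle e^{(\kappa/2+i\omega)z^\top\theta}\rangle\big|^2d\omega.\end{aligned}$$

Write the square using two posterior draws and integrate over $z$, as in the cavity method. The last expectation is at most
$$\mathbb E\exp\Big(\frac{\kappa^2}8\|\theta+\theta'\|^2-\frac{\omega^2}2\|\theta-\theta'\|^2\Big)\le Ce^{-\tau\omega^2}+Cn^{-2}.$$
For this inequality, split on the event in (6) and use Cauchy–Schwarz. Each draw has the prior as its marginal law, so $\mathbb Ee^{\kappa^2\|\theta+\theta'\|^2/4}\le\mathbb Ee^{\kappa^2\|\theta\|^2}\le C$.

Finally, $|h|\le f_0$ gives $\|k\|_2\le C$, and $e^{-\tau\omega^2}\le M^2$. Therefore
$$nJ_N\le e^{C\ell^2}\big(n\|M\widehat k\|_2^2+n^{-1}\big).$$
By (4) and (5), this proves (ii). ∎

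## D Proof of the Lower Bounds in Proposition 2.1

For $y\ge\kappa$, we have $(1-\epsilon)g(y)/f_0(y)=e^{-(y-\kappa)^2/2}$. Hence, for $0<\varrho\le1$,
$$\int h=0,\quad\operatorname{supp}h\subset[\kappa+\varrho,\infty),\quad|h|\le\frac{\varrho^2}4f_0\quad\Longrightarrow\quad f_0+h\in\mathcal F. \tag{7}$$
Fix $s'<s<1/I_0$, and choose $\lambda$ small enough for Proposition 4.2.

### D.1 Part (a)

Let $\gamma>0$ and $a=\kappa-\frac2\pi\sqrt{s'\gamma}$. Fix $w\in C_c^\infty(a,\infty)$ with $\int w=0$. Since $\kappa-D\to a$, Proposition 4.2 applies to $w$.

For each fixed $t$, put $\Delta=t/\sqrt n$. By (7), $f_0+\Delta w^\circ\in\mathcal F$, and
$$\mathrm{TV}\big(\mathbb P_{\Delta,\,f_0+\Delta w},\ \mathbb P_{\Delta,\,f_0+\Delta w^\circ}\big)\to0.$$
The loss is bounded, so it suffices to bound the risk under the first family over finite sets of $t$.

Reveal $\theta$ in that family. What remains is an i.i.d. sample from $(f_0+\Delta w)(y-\Delta)$, together with independent randomization. This one-parameter model does not depend on $n$. Its root density is continuously differentiable in $\Delta$ near zero, and its Fisher information is finite and continuous. It is therefore differentiable in quadratic mean [18, Lemma 7.6], with information
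$$I_w=\int(\psi_0+w/f_0)^2f_0>0$$
at zero.

The local asymptotic minimax theorem [18, Theorem 8.11] states that, for any estimators in such a model,
$$\sup_{T\text{ finite}}\liminf_n\max_{t\in T}\mathbb E_{t/\sqrt n}\min\{(\sqrt n\,\hat b-t)^2,L\}\ge\mathbb E\min\{Z^2/I_w,L\}.$$
It follows that $\lim_L\liminf_nR_n(L)\ge1/I_w$.

The functions $w/f_0$ are dense among the mean-zero functions in $L^2(f_0)$ that vanish below $a$. One such function is $\varphi_a-\psi_0$. We can therefore let $I_w\to I(a)$, and then let $s'\uparrow1/I_0$.

For $\gamma=0$, apply the same theorem directly with $w=0$ and $\theta=0$. ∎

### D.2 Part (b)

Now $D\to\infty$. Fix $\eta\in(0,1/3)$. We will perturb $f_0$ so as to cancel almost all the effect of a shift in $b$. Write $f_0'=(1-\epsilon)g'+r$, where $r$ is supported on $[\kappa,\infty)$, and treat the two terms separately.

For the first term we use an Ehrenpreis cutoff. Convolve the indicator of $\{|y|\le(1-\frac32\eta)D\}$ with $m+4$ centered uniform densities of width $\eta D/(m+4)$. The result $\chi$ equals one for $|y|\le(1-2\eta)D$ and zero for $|y|\ge(1-\eta)D$. It satisfies $|\chi^{(j)}|\le(C\ell)^j$ for $j\le m+3$. By (3), $w=(1-\epsilon)g'\chi$ is tame, and Proposition 4.2 applies to it.

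For the second term, $r/f_0$ and its first two derivatives are bounded on $(\kappa,\infty)$. Let $\varrho=e^{-\ell^2}$. Multiply $r$ by a fixed smooth step, rescaled to rise from zero at $\kappa+\varrho$ to one at $\kappa+2\varrho$. The result $r_1$ satisfies
$$\|r_1/f_0\|_{(2)}\le C\varrho^{-2},\qquad \int(r-r_1)^2/f_0\le C\varrho.$$

Set $r_2=r_1-\zeta\int(w+r_1)$, so that $\int(w+r_2)=0$. Since $\int f_0'=0$, Cauchy–Schwarz bounds the square of the subtracted coefficient by $\int(f_0'-w-r_1)^2/f_0$. Using $f_0\ge(1-\epsilon)g$ and $\varrho\le e^{-D^2/2}$, we get
$$\int\frac{(f_0'-w-r_2)^2}{f_0}\le C\int_{|y|>(1-2\eta)D}y^2g+C\varrho\le e^{-(1-2\eta)^2D^2/2+o(D^2)}. \tag{8}$$

Let
$$\Delta=n^{-1/2}e^{(1-3\eta)^2D^2/4},\qquad f=f_0+\Delta(w+r_2),\qquad \tilde f=f_0+\Delta(w^\circ+r_2).$$
Both $\|f/f_0-1\|_{(2)}$ and $\|\tilde f/f_0-1\|_{(2)}$ are negligible. Thus $\tilde f\in\mathcal F$ by (7), and Proposition 4.2 gives $\mathrm{TV}(\mathbb P_{\Delta,f},\mathbb P_{\Delta,\tilde f})\to0$.

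Taylor's formula gives
$$|f_0(y+\Delta)-f_0(y)-\Delta f_0'(y)|\le C\Delta^2(1+y^2)e^{C\Delta|y|}f_0(y).$$
Since $f\ge f_0/2$, it follows from (8) that
$$n\int\frac{(f_0(y+\Delta)-f(y))^2}{f(y)}\,dy\le Cn\Delta^2e^{-(1-2\eta)^2D^2/2+o(D^2)}+Cn\Delta^4\to0.$$
Samples of size $n$ from $f_0$ and from $f(\cdot-\Delta)$ are thus at total variation distance $o(1)$. Hence $\mathrm{TV}(\mathbb P_{0,f_0},\mathbb P_{\Delta,\tilde f})\to0$.

Both noise laws belong to $\mathcal F$. Every estimator therefore errs by at least $\Delta/2$ with probability at least $1/2-o(1)$ under some parameter. Finally,
$$e^{D^2/4}=n^{s'p/(\pi^2n)}.$$
Given $c<1$, choose $\eta$ and $s'$ with $(1-3\eta)^2s'>c/I_0$. ∎

## E Proof of the Upper Bounds in Proposition 2.1

We analyze Algorithm 1. All stochastic orders are uniform over $b,\theta,F$.

**The residuals.** Fix a fold $k$, and let $e'=\theta'-\theta$ and $e''=\theta''-\theta$. These vectors are independent, and their laws are rotation invariant. Given their lengths, $e'^\top e''$ has second moment $\|e'\|^2\|e''\|^2/p$. Proposition 2.2(a), applied to each half, gives
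$$e'^\top e''=O_P(\sqrt p/n)=o_P(n^{-1/2}),\qquad \hat v_k\le(1+o_P(1))\frac K{K-1}\,\frac p{nI_0}.$$
Thus $\hat v_k<\tau$ with probability tending to one.

Conditionally on the data outside the fold, its residuals are i.i.d. of the form
$$\tilde y_i-b=\sigma_i+\sqrt{v_k}\,Z_i,$$
with $Z_i$ standard normal and independent of $\sigma_i$. On the event $\hat v_k<\tau$,
$$v_k=\tfrac14\|e'+e''\|^2+\tau-\tfrac14\|e'-e''\|^2=\tau+o_P(n^{-1/2}). \tag{9}$$

**The estimating function.** By Proposition 3.1(b), $\|w^\sharp-w\|_{(2)}$ is negligible and $\|\widehat{w^\sharp}\|_1\le C$. Define
$$\Gamma_j(t,v)=\mathbb E\,(w^\sharp)^{(j)}(\sigma+\sqrt v\,Z-t),\qquad j=0,1,2.$$
Since $|e^{-\tau\omega^2/2}-M|\le\delta$, we have $\sup_y|\mathbb Ew^\sharp(y+\sqrt\tau Z)-q(y)|\le C\delta$. Together with the heat equation, this gives
$$|\Gamma_0(0,\tau)-\mu|\le C\delta,\qquad \partial_v\Gamma_0=\tfrac12\Gamma_2. \tag{10}$$
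Here $\sqrt n\,\delta$ is negligible, because $s'>s$.

Let $X(t)$ be the conditionally centered average of $(w^\sharp)'(\tilde y_i-b-t)$ over one fold. Then $\sup_{|t|\le1}|X(t)|\le|X(0)|+\int_{-1}^1|X'|$, which has expectation $O(n^{-1/2})$. With $n_k$ the fold sizes, it follows that
$$\Lambda'(b+t)=-\sum_k\frac{n_k}n\Gamma_1(t,v_k)+O_P(n^{-1/2})\quad\text{uniformly over }|t|\le1. \tag{11}$$

Put $r_n=(p/n)^{1/4}$. By Proposition 2.2(a), with probability tending to one the search interval contains $[b-r_n/2,b+r_n/2]$ and lies inside $[b-2r_n,b+2r_n]$.

### E.1 Part (a)

Let $\gamma>0$ and $a=\kappa-\frac2\pi\sqrt{s'\gamma}$. Fix $w\in C_c^\infty(-\infty,a)$ such that
$$A_w:=\mathbb Ew'(\sigma)=(1-\epsilon)\int y\,w(y)g(y)\,dy=\mathbb E[w(\sigma)\varphi_a(\sigma)]\ne0.$$

By (9) and (10), the conditional mean of $w^\sharp(\tilde y_i-b)$ in each fold is $\mu+o_P(n^{-1/2})$. The conditional variance of $w^\sharp(\tilde y_i-b)-w(\sigma_i)$ is $o_P(1)$. Applying Chebyshev's inequality in each of the $K$ folds gives
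$$\Lambda(b)=\frac1n\sum_i\big(w(\sigma_i)-\mathbb Ew(\sigma)\big)+o_P(n^{-1/2}).$$

By (11), $\Lambda'=-A_w+o_P(1)$ throughout the search interval. With probability tending to one, $\hat b$ is therefore the unique zero of $\Lambda$ there. The law of $w(\sigma_i)$ does not depend on $H$, so
$$\sqrt n(\hat b-b)\Rightarrow\mathcal N\big(0,\operatorname{Var}w(\sigma)/A_w^2\big)$$
uniformly over the model.

Let $w$ tend to $\varphi_a-c_a$ in $L^2(g)$. Both $\operatorname{Var}w(\sigma)$ and $A_w$ tend to $I(a)$. Hence $\limsup_nR_n(L)\le1/I(a)$ for every $L$. Now let $s'\downarrow1/I_0$, choosing $s$ and $K$ accordingly.

The case $\gamma=0$ follows from monotonicity in $p$ and continuity of $I$. ∎

### E.2 Part (b)

Take $w(y)=\zeta(y+D+2)$, which is supported in $(\kappa-D-1,\kappa-D)$. Let $|t|\le1$ and $\tau/2\le v\le2\tau$.

For a contaminated observation, $\sigma+\sqrt vZ-t$ falls in this support with probability at most $e^{-(D-1)^2/(4\tau)}$, which is negligible. For a clean observation, its density on the support is $e^{-(1+o(1))D^2/2}$. The derivative of that density is positive and has the same form.

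Since $\|w^\sharp-w\|_{(2)}$ is negligible, we obtain, uniformly in $t$ and $v$,
$$\mathbb E\,w^\sharp(\sigma+\sqrt vZ)^2+|\Gamma_2(0,v)|\le e^{-(1+o(1))D^2/2},\qquad -\Gamma_1(t,v)=e^{-(1+o(1))D^2/2}.$$
The second estimate uses integration by parts and $w\ge0$.

By (9), (10) and Chebyshev's inequality in each fold, with probability tending to one,
$$|\Lambda(b)|\le n^{-1/2}e^{-(1+o(1))D^2/4}.$$
By (11), $\Lambda'\ge e^{-(1+o(1))D^2/2}$ on $[b-1,b+1]$, also with probability tending to one. Thus $\Lambda$ has a unique zero in that interval, at distance at most
$$n^{-1/2}e^{(1+o(1))D^2/4}=n^{-\frac12+(1+o(1))\frac{s'p}{\pi^2n}}$$
from $b$. This distance is $o(r_n)$, so the zero is $\hat b$. Given $c>1$, choose $1/I_0<s<s'<c/I_0$. ∎
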